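# Smooth Data, Rough Effects: When the Confounding Bridge Belongs to an RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for negative controls assume that the confounding bridge lies in a tensor product reproducing kernel Hilbert space (RKHS). Singh (2020) gives conditions under which a bridge exists in each stratum of treatment and covariates, and asks when membership in the RKHS can also be proved. I find the threshold. Suppose the first stage and reduced form have $s$ derivatives across strata, the first stage has extra smoothness $r\ge0$ in the negative control treatment, and Picard's criterion holds uniformly with exponent $c>1$. Then the bridge has every Sobolev order below
$$\min\{s(c-1)/c,\ (3/2+r)(c-1),\ c-1/2\}.$$
I construct models in which neither the bridge nor the dose response has any order above this number. The threshold is finite even when the observed law is linear in the dose. At $c=1$, such a law is compatible with a nowhere differentiable dose response. For every $c>1$, there is such a law for which the Gaussian kernel estimator converges no faster than logarithmically, although a polynomial rate is attainable.

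## 1 Introduction

*Correct specification* is the premise that the target of a kernel method belongs to the space in which it is estimated. With unobserved confounding, that target is an indirect object. Let $D$ be treatment, $Y$ outcome, $X$ covariates, and $U$ an unobserved confounder. Given a negative control treatment $Z$ and a negative control outcome $W$, a *confounding bridge* is a solution $h_0$ of
$$\mathbb E[Y\mid D,X,Z]=\mathbb E[h_0(D,X,W)\mid D,X,Z].\tag{1}$$
Singh (2020) obtains uniform rates for treatment effects when $h_0$ lies in a tensor product RKHS $\mathcal H$. His Appendix B solves (1) separately for each $(d,x)$, and leaves open when the solutions assemble into an element of $\mathcal H$.

Take his study of smoking and birth weight as an illustration. Imagine that the joint density of birth weight and the negative controls is positive and changes linearly with the number of cigarettes. Regression adjustment would then return an analytic curve. One might expect the same from negative controls. In fact the identified dose response can be nowhere differentiable, despite strong overlap, completeness, and a unique bounded bridge.

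This paper determines how much smoothness passes from the data to the bridge. The contributions are of three kinds.

**Conceptual.** I give conditions on the observed law that imply $h_0\in\mathcal H$, and examples showing that the resulting threshold is exact. It has three regimes. In two of them, smoother dependence of the data on $(d,x)$ is of no help. Averaging the bridge into a dose response does not improve the threshold in any regime.

**Statistical.** I prove a logarithmic lower bound for Singh's estimator with a Gaussian treatment kernel, his default choice. It holds under arbitrarily strong polynomial versions of his existence conditions. His polynomial rates therefore cannot be extended to those conditions.

**Algorithmic.** In the same examples, solving (1) one stratum at a time gives a polynomial rate. The loss comes from imposing smoothness on the bridge rather than on the observed law.

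Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the threshold, Section 5 draws the consequences for estimation, and Section 6 closes. Proofs are in the appendices.

## 2 Related work

Miao, Geng and Tchetgen Tchetgen (2018) use Picard's criterion to prove existence of a bridge within a stratum. Singh (2020, Proposition 5) gives an RKHS version. Neither result addresses smoothness across strata.

Later work assumes that smoothness. Mastouri et al. (2021) and Bozkurt et al. (2025) place the bridge in a tensor product RKHS. Meunier et al. (2024) prove minimax rates for kernel instrumental variable regression under correct specification. Shen et al. (2025) allow covariates, and assume Sobolev smoothness of the first stage and Besov smoothness of the solution separately. Ham, Wu and Cui (2026) assume a twice differentiable dose response, together with a second, treatment bridge that I do not assume. I know of no earlier result that determines the smoothness a bridge inherits from the observed law.

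Several ingredients are classical. The factor $(c-1)/c$ is the usual stability exponent under a source condition (Engl, Hanke and Neubauer, 1996). Applied to two nearby strata, that estimate yields less than one derivative. The finite dimensional analogue of my problem is division of smooth functions, where loss of regularity is well known (Mostow and Shnider, 1985; Joris and Preissmann, 1990; Thilliez, 2002). Here there are infinitely many equations, each of which may nearly degenerate at a different dose. To count those doses, I borrow the link between smoothness and singular values of Hankel operators (Peller, 2003).

Slow approximation of rough functions by Gaussian kernels is due to Smale and Zhou (2003). Inversion within covariate strata goes back at least to Hall and Horowitz (2005).

## 3 Learning problem

### 3.1 Negative control identification

Call $a=(d,x)\in[0,1]^p$ a *stratum*. I use the causal model of Singh (2020, Assumption 1). The observed outcome is the potential outcome $Y^{(D)}$. The variable $Z$ has no direct effect on $Y$, and $(D,Z)$ has none on $W$. Given $(U,X)$, the pair $(D,Z)$ has positive density and is independent of $(\{Y^{(d)}\},W)$.

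Say that $Z$ is *complete* for $U$ if, in each stratum, $\mathbb E[f(U)\mid a,Z]=0$ implies $f(U)=0$ for integrable $f$. Under completeness, a bridge identifies the dose response:
$$\theta_0(d):=\mathbb E[Y^{(d)}]=\int h_0(d,x,w)\,\mathrm d\mathbb P(x,w).\tag{2}$$

### 3.2 RKHS background

Let $\mathcal H_{\mathcal W}$ and $\mathcal H_{\mathcal Z}$ be separable RKHSs with bounded kernels, and let $\mathcal H=\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal W}$. Write $\mathbb H^t$ for the $L^2$ Sobolev space of order $t$, with scalar or Hilbert space values. Write $\mathcal L_2$ for Hilbert–Schmidt operators. The $j$th singular value $\eta_j(\cdot)$ of a bounded operator is its distance from the operators of rank less than $j$.

The kernel on $(d,x)$ has *total order* $t$ if, up to equivalent norms,
$$\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}=\bigotimes_i\mathbb H^{t_i}([0,1]^{p_i}),\qquad t_i>p_i/2,\quad \sum_i p_i=p,\quad \sum_i t_i=t .$$
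Matérn kernels and their products have this form.

### 3.3 Main assumptions

In stratum $a$, define the *first stage* $E_af=\mathbb E[f(W)\mid a,Z=\cdot]$ and the *reduced form* $\gamma_a=\mathbb E[Y\mid a,Z=\cdot]$. With $h_a=h_0(a,\cdot)$, equation (1) reads $E_ah_a=\gamma_a$.

**Assumption 1 (Smooth data).** For some $s>1/2$ and $r\ge0$:

1. $E_a=JF_a$, where $J$ is a fixed operator on $\mathcal H_{\mathcal Z}$ with $\eta_j(J)\le Cj^{-r}$.
2. The maps $a\mapsto F_a\in\mathcal L_2(\mathcal H_{\mathcal W},\mathcal H_{\mathcal Z})$ and $a\mapsto\gamma_a\in\mathcal H_{\mathcal Z}$ are continuous. Their restrictions to unit segments parallel to an axis have uniformly bounded $\mathbb H^s$ norms.

The case $s=\infty$ means that this holds for every finite $s$.

For example, suppose the kernel on $(d,x)$ is a product of scalar Matérn kernels of order $s$. Correct specification of the first stage and reduced form, in Singh's sense, gives Assumption 1 with $J=I$ and $r=0$. A positive $r$ records extra smoothness in $z$.

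**Assumption 2 (Picard's criterion with exponent $c\ge1$).** For every $a$ there is $g_a\in\mathcal H_{\mathcal W}$ with $\|g_a\|\le C$ such that $h_a=(E_a^*E_a)^{(c-1)/2}g_a$ solves $E_ah_a=\gamma_a$.

Equivalently, $\gamma_a$ lies in the closed span of the left singular functions $e_{a,j}$ of $E_a$, and
$$\sup_a\sum_j\eta_j(E_a)^{-2c}\langle\gamma_a,e_{a,j}\rangle^2<\infty .$$
At $c=1$ this is the summability condition of Singh's Proposition 5, made uniform in $a$. Both assumptions concern only the observed law. From now on, $h_0$ is the bridge supplied by Assumption 2.

## 4 Smoothness

### 4.1 Confounding bridge

Define
$$t^*=\min\Big\{s\,\frac{c-1}{c},\ \ \Big(\frac32+r\Big)(c-1),\ \ c-\frac12\Big\}.$$

**Theorem 1 (Membership in the RKHS).** Suppose Assumptions 1 and 2 hold with $c>1$, and let $0<t<t^*$. Then $a\mapsto h_a$ belongs to $\mathbb H^t([0,1]^p;\mathcal H_{\mathcal W})$, and the function in (2) belongs to $\mathbb H^t$. In particular, $h_0\in\mathcal H$ whenever the kernel on $(d,x)$ has total order below $t^*$.

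The proof is in Appendix B. Its main step bounds the number of places at which a regularized bridge can oscillate quickly. Oscillations at $N$ separated doses produce a nearly diagonal $N\times N$ matrix that factors through a Hankel operator of the first stage. The Hilbert–Schmidt property then limits $N$.

### 4.2 Treatment effects

All examples use $U,Z,W\in[0,1]$ and one fixed pair of Sobolev type kernels. With $\varphi_0=1$ and $\varphi_j(u)=\sqrt2\cos(\pi ju)$, they are
$$k_{\mathcal W}=\sum_{j\ge0}(1+j)^{-2}\varphi_j\otimes\varphi_j,\qquad k_{\mathcal Z}=\sum_{j\ge0}(1+j)^{-6}\varphi_j\otimes\varphi_j .$$
Call a negative control model *regular* if:

- $Y$ takes two values, and the densities of $(U,Z,D,X)$ and $(Y,W,Z,D,X)$ are bounded away from zero and infinity;
- $Z$ is complete for $U$ and for $W$, $W$ is complete for $Z$, and every $E_a$ has dense range.

The bridge of a regular model is unique. Call a model with scalar dose and no covariates *linear* if $\mathbb P(Y,W,Z\mid D=d)=(1-d)\mathbb P_0+d\,\mathbb P_1$ for two fixed laws. Let $\mathcal I=[1/8,3/8]$.

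**Theorem 2 (Sharpness).** Fix $s\in(1/2,\infty]$, $r\ge0$ and $c>1$.

1. There is a regular model with $p=1$ that satisfies Assumptions 1 and 2, and for which
$$\theta_0\notin\mathbb H^t(\mathcal I)\ \text{ for all }t>t^*,\qquad \theta_0\notin C^\alpha(\mathcal I)\ \text{ for all }\alpha>c-1 .$$
If $s=\infty$, the model is linear.
2. For every $p$ there is a regular model satisfying Assumptions 1 and 2 whose bridge lies outside $\mathcal H$ whenever the kernel on $(d,x)$ is Gaussian or has total order above $t^*$.

Each term of $t^*$ has its own mechanism. The first comes from a component of the negative controls that is weak at all doses. The third comes from a component that nearly loses relevance at one dose. The second comes from many components that do so at different doses.

Total order always exceeds $p/2$. Hence if $c\le(p+1)/2$, no Matérn kernel is guaranteed to be correctly specified, however smooth the data. With one treatment and five continuous covariates, a guarantee requires $c>7/2$.

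At $c=1$, where Singh's existence result is stated, the dose response can be almost any continuous function.

**Theorem 3 (Universality).** Fix $r\ge0$ and a continuous function $f$ on $[0,1]$. There is a regular linear model satisfying Assumptions 1 and 2, with $s=\infty$ and $c=1$, in which $\theta_0(d)=(d-\frac12)f(d)$.

For example, take $f(d)=0$ on $[0,\frac12]$ and let $f$ be nowhere differentiable on $(\frac12,1]$, or let $f$ be nowhere differentiable throughout. In the second case $\theta_0$ has a derivative at no dose other than the mean dose $\frac12$. This is the sense of "nowhere differentiable" in the abstract and introduction. Appendix C proves Theorems 2 and 3.

## 5 Consistency

### 5.1 Tensor product estimator

Singh's Algorithms 1 and 2 fit features $\hat\mu_i\in\mathcal H$ from $n$ first stage observations. With $m$ second stage observations and no covariates, they return
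$$\hat h=\arg\min_{h\in\mathcal H}\frac1m\sum_{i=1}^m\{y_i-\langle h,\hat\mu_i\rangle\}^2+\xi\|h\|_{\mathcal H}^2,\qquad \hat\theta(d)=\frac1n\sum_{i=1}^n\hat h(d,w_i).$$

**Theorem 4 (Logarithmic lower bound).** Take a linear model from Theorem 2, and fix $\alpha>c-1$ and $\kappa_0,\ell_0>0$. For infinitely many $m$,
$$\|\hat\theta-\theta_0\|_\infty\ge(\log m)^{-\alpha}$$
for every sample, every $n$, every first stage fit, every $\xi\ge m^{-\kappa_0}$, and every Gaussian treatment kernel with lengthscale at least $\ell_0$. The same holds if $1+dd'$ is added to that kernel.

The bound allows tuning by cross validation or by an oracle. It does not contradict Singh's Theorems 3 and 4, which assume $h_0\in\mathcal H$. It shows that his existence conditions cannot replace that assumption.

### 5.2 Stratumwise estimator

Let $k_0=\lceil c-1\rceil$ and $\omega_l=(-1)^{l-1}\binom{k_0}{l}$. Given estimates $(\hat E_a,\hat\gamma_a)$, use the extrapolated ridge estimator
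$$\check h_a=\sum_{l=1}^{k_0}\omega_l\,\hat E_a^*(\hat E_a\hat E_a^*+l^2\sigma^2)^{-1}\hat\gamma_a .$$
For $c\le2$ this is ordinary ridge regression within the stratum. Let $\check\theta$ be the sample version of (2).

**Proposition 1 (Polynomial rate).** Suppose Assumption 2 holds with $c>1$, and $\sup_a(\|\hat E_a-E_a\|+\|\hat\gamma_a-\gamma_a\|)=O_p(\delta_n)$. With $\sigma=\delta_n^{1/c}$,
$$\sup_a\|\check h_a-h_a\|=O_p(\delta_n^{(c-1)/c}).$$
In the model of Theorem 4 with $r=3$, ridge estimates of $(E_a,\gamma_a)$ from $n$ observations give $\|\check\theta-\theta_0\|_\infty=O_p(n^{-(c-1)/(6c)})$.

Appendix D proves both results. I do not claim that the last exponent is optimal.

## 6 Conclusion

Under smooth data and Picard's criterion, correct specification of the bridge can be proved for kernels of total order below $t^*$, and it can fail for every order above. An analyst who uses a smoother kernel is placing a further restriction on the causal effect.

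Two questions remain. I do not decide the endpoint $t=t^*$. Also, Theorem 1 gives membership in $\mathcal H$ but not the joint source condition that Singh's rates additionally require (his Assumption 7).

## A Regularization

Throughout the appendices, $\beta=c-1$ and $\mathrm i=\sqrt{-1}$. Let $\mathcal K$ be the complexification of $\mathcal H_{\mathcal W}\oplus\mathcal H_{\mathcal Z}$, and regard $h_a$ and $\gamma_a$ as elements of $\mathcal K$. For a bounded operator $E$ put
$$S(E)=\begin{pmatrix}0&E^*\\E&0\end{pmatrix}.$$
This operator is self-adjoint, so $\|(S(E)+\mathrm i\sigma)^{-1}\|\le1/\sigma$ for $\sigma>0$.

**Lemma 1 (Bias and stability).** Suppose Assumption 2 holds with $c>1$. For any bounded $\tilde E$ and any $\tilde\gamma$, let $v^\sigma=(S(\tilde E)+\mathrm i\sigma)^{-1}\tilde\gamma$. Then
$$\Big\|h_a-\sum_{l=1}^{k_0}\omega_lv^{l\sigma}\Big\|\le C\Big\{\sigma^\beta+\frac{\|\tilde E-E_a\|+\|\tilde\gamma-\gamma_a\|}{\sigma}\Big\}.$$

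*Proof.* Let $S=S(E_a)$, so that $\gamma_a=Sh_a$ and $h_a=|S|^\beta g_a$. Put $u^\sigma=(S+\mathrm i\sigma)^{-1}Sh_a$. Partial fractions give
$$1-\sum_{l=1}^{k_0}\omega_l\frac{\lambda}{\lambda+\mathrm il\sigma}=\prod_{l=1}^{k_0}\frac{\mathrm il\sigma}{\lambda+\mathrm il\sigma}.$$
For real $\lambda$, the product has modulus at most $\min(1,k_0\sigma/|\lambda|)^{k_0}\le(k_0\sigma/|\lambda|)^\beta$. The spectral theorem yields $\|h_a-\sum_l\omega_lu^{l\sigma}\|\le C\sigma^\beta$. Finally, $\|u^\sigma\|\le\|h_a\|\le C$, since the $E_a$ are uniformly bounded, and
$$(S(\tilde E)+\mathrm i\sigma)(v^\sigma-u^\sigma)=\tilde\gamma-\gamma_a+(S-S(\tilde E))u^\sigma .\qquad\square$$

Uniform boundedness of $E_a$ follows from Assumption 1. It is a standing convention in Lemma 1 and Proposition 1.

## B Confounding bridge smoothness proof

I first work on one segment, with $a\in[0,1]$ and $s<\infty$. All constants are uniform over segments.

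### B.1 Notation

Let $\Delta_\tau^k$ be the $k$th forward difference with step $\tau$. For integers $k>t>0$,
$$\|f\|_{\mathbb H^t[0,1]}^2\asymp\|f\|_{L^2}^2+\int_0^{1/k}\tau^{-2t-1}\|\Delta_\tau^kf\|^2_{L^2[0,1-k\tau]}\,\mathrm d\tau\tag{3}$$
(DeVore and Lorentz, 1993, Chapters 2 and 6). Summing over coordinates extends this to Hilbert space values. I also use the standard inequalities
$$\eta_{i+j-1}(A+B)\le\eta_i(A)+\eta_j(B),\qquad \eta_{i+j-1}(AB)\le\eta_i(A)\eta_j(B),\qquad \eta_j(A)\le j^{-1/2}\|A\|_{\mathcal L_2}.\tag{4}$$

Extend $F$ and $\gamma$ to functions with bounded $\mathbb H^s$ norms on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T$ use normalized measure, and hats in this appendix denote Fourier coefficients. Let $L$ be a large power of two. Let $\tilde F$ and $\tilde\gamma$ be the truncations to frequencies $|\nu|\le L$, and define on $\mathbb T$
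$$\tilde S=S(J\tilde F),\qquad v^\sigma=(\tilde S+\mathrm i\sigma)^{-1}\tilde\gamma .$$
Since $s>1/2$, both $\tilde S$ and $\tilde\gamma$ are bounded uniformly in $L$. The error $e(a)=\|J\tilde F_a-E_a\|+\|\tilde\gamma_a-\gamma_a\|$ satisfies $\|e\|_{L^2[0,1]}\le CL^{-s}$.

### B.2 Commutator bound

On vector valued $L^2(\mathbb T)$, let $P$ project onto negative frequencies and $Q_\ell$ onto frequencies $|\nu|\le\ell$. For $\ell=1,2,4,\dots,L$, let $F_\ell$ be the part of $F$ with $\ell/2<|\nu|\le\ell$. Operator valued functions act by pointwise multiplication. Constant functions commute with $P$, so
$$\Gamma:=[\tilde S,P]=\sum_\ell\Gamma_\ell,\qquad \Gamma_\ell:=[S(JF_\ell),P].$$

**Lemma 2 (Singular values).** We have $\Gamma_\ell=Q_\ell\Gamma_\ell Q_\ell$ and
$$\eta_n(\Gamma_\ell)\le C\ell^{1/2-s}n^{-1/2}\min(1,\ell/n)^r .$$

*Proof.* The $(\nu,\nu')$ entry of $[F_\ell,P]$ is $\hat F_\ell(\nu-\nu')(1\{\nu'<0\}-1\{\nu<0\})$. It vanishes unless exactly one index is negative and $|\nu-\nu'|\le\ell$. This forces $|\nu|,|\nu'|\le\ell$. Each coefficient $\hat F_\ell(j)$ occurs $|j|$ times, so
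$$\|[F_\ell,P]\|_{\mathcal L_2}^2=\sum_j|j|\,\|\hat F_\ell(j)\|^2_{\mathcal L_2}\le C\ell^{1-2s}.$$
Next, $[JF_\ell,P]=(Q_\ell\otimes J)[F_\ell,P]$. The first factor is a direct sum of $2\ell+1$ copies of $J$, so its $n$th singular value is at most $C\min(1,\ell/n)^r$. The two blocks of $\Gamma_\ell$ are $[JF_\ell,P]$ and minus its adjoint. Apply (4). $\square$

### B.3 Counting rough points

For $1\le N\le L$ define
$$\Sigma(N)=\max_{1\le\ell\le L}\frac{\ell^{3/2-s}\min(1,\ell/N)^r}{LN^{1/2}}=\max\big\{L^{-1}N^{-1/2-r},\ L^{-1}N^{1-s},\ L^{1/2-s}N^{-1/2}\big\}.$$
The two expressions agree because the maximand is a power of $\ell$ on each of $[1,N]$ and $[N,L]$. Note that $\Sigma(N)\ge L^{-s}$.

**Lemma 3 (Few rough points).** Fix $\epsilon\in(0,1)$ and an integer $k\ge2s/\epsilon$. For all large $L$, all integers $1\le N\le L$, and all $\sigma\ge L^{2\epsilon}\Sigma(N)$, there is a union $B$ of at most $C(N-1)$ arcs of length $2L^{\epsilon-1}$ such that
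$$\|\Delta_\tau^kv^\sigma(a)\|\le CL^{-s}\qquad\text{for }a\notin B,\quad 0<\tau\le L^{-1-\epsilon}.$$

*Proof.* Write $R=(\tilde S+\mathrm i\sigma)^{-1}$ and $v=v^\sigma$. We have $\|R\|\le1/\sigma\le L^s$ and $R'=-R\tilde S'R$. Bernstein's inequality for trigonometric polynomials therefore gives
$$\|v\|_\infty\le CL^s,\qquad\|v'\|_\infty\le CL^{2s+1},\qquad\|v''\|_\infty\le CL^{3s+2}.\tag{5}$$

**1. Local amplitudes.** Take a Schwartz function $\chi_0\ge0$ with $\chi_0(0)=1$ and Fourier transform supported in $[-1,1]$. Let $\chi_a$ be the periodization of $y\mapsto\chi_0(L(y-a))$. It is a trigonometric polynomial of degree at most $L$, with $\chi_a(a)\ge1$ and
$$0\le\chi_a(y)\le C_j\{1+L\operatorname{dist}(y,a)\}^{-j}\quad\text{for every }j .\tag{6}$$
For integers $q\ge1$ set
$$\alpha_q(a)=\sup_{|\nu|\ge3qL}\Big\|\int e^{\mathrm i\nu y}\chi_a^q(y)v(y)\,\mathrm dy\Big\|,\qquad A_q=L^{s-(q-1)\epsilon}.$$
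By (5) and (6), $\alpha_1\le CL^{s-1}\le A_1$ everywhere. Fix an integer $q_0$ with $(q_0-1)\epsilon\ge6s+2$.

Steps 2 and 3 prove the following claim for each $q<q_0$. There do not exist points $a_1,\dots,a_N$, at mutual distances at least $L^{\epsilon-1}$, such that for every $j$
$$\alpha_q(a_j)\le A_q\quad\text{and}\quad\Big\|\int e^{\mathrm i\nu_jy}\chi_{a_j}^{q+1}v\Big\|>A_{q+1}\ \text{ for some }\nu_j\ge3(q+1)L .\tag{7}$$

**2. A nearly diagonal matrix.** Suppose such points exist. Let $u_j$ be the unit vector in the direction of the integral in (7), and put
$$\psi_j=e^{2\mathrm iLy}\chi_{a_j},\qquad g_l=e^{\mathrm i(\nu_l-2L)y}\chi_{a_l}^q\,v,\qquad M_{jl}=\int\psi_j\langle g_l,u_j\rangle .$$
Then $M_{jj}>A_{q+1}$. By (5), (6) and the separation, the off-diagonal entries are uniformly smaller than any fixed negative power of $L$. Since $N\le L$, for large $L$
$$\eta_N(M)\ge A_{q+1}/2 .\tag{8}$$

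**3. Factorization.** The function $(\tilde S+\mathrm i\sigma)g_l=e^{\mathrm i(\nu_l-2L)y}\chi_{a_l}^q\tilde\gamma$ has all its frequencies at or above $\nu_l-(q+3)L\ge0$. Thus $P$ annihilates it. It follows that $(\tilde S+\mathrm i\sigma)Pg_l=\Gamma g_l$, that is, $Pg_l=R\Gamma g_l$.

All frequencies of $\psi_j$ are strictly positive, so only $Pg_l$ contributes to $M_{jl}$. With $f_j=\bar\psi_jR^*u_j$,
$$M_{jl}=\langle\Gamma g_l,f_j\rangle_{L^2}=\sum_\ell M^{(\ell)}_{jl},\qquad M^{(\ell)}_{jl}=\langle\Gamma_\ell Q_\ell g_l,Q_\ell f_j\rangle_{L^2}.$$
Every Fourier coefficient of $f_j$ has norm at most $\|f_j\|_{L^1}\le C/(L\sigma)$. For $|\nu|\le L$ we have $\nu_l-2L-\nu\ge3qL$, so $\|\hat g_l(\nu)\|\le A_q$ by (7). The operators on $\mathbb C^N$ with columns $Q_\ell f_j$ and $Q_\ell g_l$ therefore have Hilbert–Schmidt norms at most $C(N\ell)^{1/2}/(L\sigma)$ and $C(N\ell)^{1/2}A_q$. Lemma 2 and (4) give
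$$\eta_n(M^{(\ell)})\le C\,\frac Nn\,\frac{A_q}{L\sigma}\,\ell^{3/2-s}n^{-1/2}\min(1,\ell/n)^r .$$
There are $b=1+\log_2L$ values of $\ell$. Take $n=\lceil N/b\rceil$, so that $b(n-1)+1\le N$. By (4) again,
$$\eta_N(M)\le\sum_\ell\eta_n(M^{(\ell)})\le Cb^{5/2+r}A_q\frac{\Sigma(N)}\sigma\le Cb^{5/2+r}L^{-\epsilon}A_{q+1}.$$
This contradicts (8) for large $L$ and proves the claim. The reflection $y\mapsto-y$ gives the same claim for $\nu_j\le-3(q+1)L$.

**4. The exceptional set.** For each $q<q_0$ and each sign of frequency, take a maximal $L^{\epsilon-1}$-separated set of points satisfying (7) or its reflection. It has at most $N-1$ elements. Arcs of length $2L^{\epsilon-1}$ centered at them cover all such points. Let $B$ be the union of these arcs. Induction on $q$ shows that $\alpha_{q_0}(a)\le A_{q_0}$ for $a\notin B$.

**5. Differences.** Fix $a\notin B$ and let $w=\chi_a^{q_0}v$. By Step 4 and (5),
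$$\|\hat w(\nu)\|\le\min(A_{q_0},\,CL^{3s+2}\nu^{-2})\qquad\text{for }|\nu|\ge3q_0L .$$
These bounds sum to at most $C(A_{q_0}L^{3s+2})^{1/2}\le CL^{-s}$. Hence $w$ is uniformly within $CL^{-s}$ of a trigonometric polynomial $\Pi$ of degree at most $3q_0L$, with $\|\Pi\|_\infty\le CL^s$.

On $[a,a+k\tau]$ we have $\chi_a\ge1/2$ for large $L$. There $v$ is within $CL^{-s}$ of $\Pi/\chi_a^{q_0}$, whose $k$th derivative has norm at most $CL^{s+k}$ by Bernstein's inequality. Therefore $\|\Delta^k_\tau v(a)\|\le C(L^{-s}+L^{s-k\epsilon})\le CL^{-s}$. $\square$

### B.4 Main result

*Proof of Theorem 1.* It suffices to treat finite $s$. By Lemma 1 with exact inputs, $a\mapsto h_a$ is a uniform limit of continuous functions, hence continuous.

Fix a segment, and take $\epsilon$ and $k$ as in Lemma 3. For $0\le j\le\log_2L$ put
$$\sigma_*=L^{-s/c},\qquad\sigma_j=\max\{\sigma_*,\,L^{2\epsilon}\Sigma(2^j)\}.$$
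Let $B_j$ be the union, over $l\le k_0$, of the sets from Lemma 3 with $N=2^j$ and $\sigma=l\sigma_j$. Then $B_0$ is empty. Let $j(a)$ be the largest $j$ with $a\notin B_j$. The set $\{j(a)=j\}$ has measure at most $C2^jL^{\epsilon-1}$. Indeed it lies in $B_{j+1}$ unless $2^j=L$, in which case the bound is trivial.

Let $\tau\le L^{-1-\epsilon}$ and $a\in[0,1-k\tau]$. Apply Lemma 1 with $\sigma=\sigma_{j(a)}$ at $a,a+\tau,\dots,a+k\tau$, and then Lemma 3:
$$\|\Delta^k_\tau h(a)\|\le C\Big\{\sigma_{j(a)}^\beta+\sigma_*^{-1}\sum_{i=0}^ke(a+i\tau)+L^{-s}\Big\}.$$
Squaring and integrating,
$$\|\Delta_\tau^kh\|^2_{L^2}\le CL^{-2s\beta/c}+CL^{(1+4\beta)\epsilon}\sum_j\Sigma(2^j)^{2\beta}\,\frac{2^j}L .$$
The function $\Sigma(N)^\beta(N/L)^{1/2}$ is a maximum of power functions of $N$, so it is largest at $N=1$ or $N=L$. Its maximum is $L^{-t_0}$, where
$$t_0=\min\big\{\beta+\tfrac12,\ \ \beta(s-\tfrac12)+\tfrac12,\ \ (\tfrac32+r)\beta,\ \ s\beta\big\}.$$
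Since $\beta/c\le\min(\beta,1)$, the second and fourth entries are at least $s\beta/c$. Thus $t_0\ge t^*$. Absorbing the logarithmic number of terms,
$$\|\Delta_\tau^kh\|_{L^2}\le CL^{-t^*+(1+2\beta)\epsilon}.$$
For small $\tau$, take $L$ to be the largest power of two with $\tau\le L^{-1-\epsilon}$. Choose $\epsilon$ so that $\{t^*-(1+2\beta)\epsilon\}/(1+\epsilon)>t$. Then (3) bounds the $\mathbb H^t$ norm of $h$, uniformly over segments. Minkowski's inequality gives the same bound for (2).

To pass to the cube, extend to $\mathbb R^p$ one coordinate at a time, using an extension operator bounded on both $L^2$ and $\mathbb H^t$. Let $\omega_{(i)}$ be the frequencies in the $i$th group of coordinates. The inequalities
$$\prod_i(1+|\omega_{(i)}|^2)^{t_i}\le(1+|\omega|^2)^t\le C\sum_{j=1}^p(1+\omega_j^2)^t$$
give membership in $\mathbb H^t$, and then in every tensor product of total order $t$. $\square$

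## C Construction of the examples

### C.1 From linear systems to causal models

A *block* of size $n\ge2$ consists of smooth maps $G:[0,1]\to\mathbb R^{n\times n}$ and $x:[0,1]\to\mathbb R^n$, with every $G(d)$ invertible, such that
$$n^r\|G\|_{\mathbb H^s}+\|Gx\|_{\mathbb H^s}\le C_0,\qquad \sum_{j,k}j^{-3}k\,\|G_{jk}\|_\infty\le C_0,\qquad \sup_d\|G(d)^{-1}\|^\beta\|x(d)\|\le C_0 .\tag{9}$$
The first bound uses the Frobenius norm. If $s=\infty$, I require $G$ and $Gx$ to be affine in $d$, and use $\mathbb H^1$ norms. The *output* of the block is $y=x_1$. Since $G$ is bounded, (9) also bounds $x$.

**Lemma 4 (Realization).** Fix $s$, $r$, $c\ge1$ and $C_0$. Take blocks $(G_i,x_i)_{i\ge1}$ with sizes $n_i$ and outputs $y_i$. There are summable weights $\lambda_i>0$ with the following property. For every bounded sequence $(\zeta_i)$, some regular model satisfies Assumptions 1 and 2 and has
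$$\theta_0(d)=(d-\tfrac12)\sum_i\zeta_i\lambda_iy_i(d).$$
The weight $\lambda_i$ depends on the blocks only through $n_1,\dots,n_{i-1}$. If $c=1$, the weights are decreasing and do not depend on the blocks. If $s=\infty$, the model is linear.

*Proof.* **1. An infinite system.** Let $m_i=\sum_{l<i}(n_l-1)$. Give group $i$ the indices
$$3i-2,\quad 3i-1,\quad 3(m_i+1),\ 3(m_i+2),\ \dots,\ 3(m_i+n_i-1),$$
in positions $0,1,\dots,n_i$. The groups partition the positive integers. The index $\iota$ in position $j\ge1$ satisfies
$$j\le1+\iota\le(3m_i+3)\,j .\tag{10}$$
Put $\rho_i=\rho2^{-i}$ and $w_i=(3m_i+3)^{-r-1}$, with $\rho\in(0,1)$ chosen below. On group $i$ define
$$K_i(d)=\rho_i\begin{pmatrix}1&-(d-\frac12)\mathbf e_1^\top\\0&w_iG_i(d)\end{pmatrix},\qquad H_i(d)=\zeta_i2^{-i}(\rho_iw_i)^\beta\begin{pmatrix}(d-\frac12)y_i(d)\\x_i(d)\end{pmatrix},$$
where $\mathbf e_1$ is the first coordinate vector. Let $K=\bigoplus_iK_i$.

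The functions $e_j^z=(1+j)^{-3}\varphi_j$ and $e_k^w=(1+k)^{-1}\varphi_k$ are orthonormal bases of $\mathcal H_{\mathcal Z}$ and $\mathcal H_{\mathcal W}$. Let $h_d\in\mathcal H_{\mathcal W}$ have coordinates $H_i(d)$ on group $i$ and coordinate zero on the constant. Set
$$\Psi_d(z,u)=\sum_{j,k\ge1}K_{jk}(d)\,e_j^z(z)\,(1+k)\varphi_k(u).$$
By (9) and (10), the series converges absolutely and uniformly, and $|\Psi|\le C\rho$. Choose $\rho$, depending only on $C_0$, so that $|\Psi|\le1/4$.

**2. The model.** Draw $D$ uniformly on $[0,1]$. Independently draw $Z$ with density $f_Z=1+\sum_i2^{-i-2}\varphi_{3i-2}$. Given $(D,Z)=(d,z)$, let $U$ have density $1+2\Psi_d(z,\cdot)$. The joint density is bounded above and below, and may equally be factored in the causal order $U,Z,D$.

Independently draw a fair coin $V\in\{0,1\}$, a uniform $W'\in[0,1]$, and a uniform $\varepsilon\in[-1,1]$. With $b=1+2\sup_{d,u}|h_d(u)|$, set
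$$W=(1-V)U+VW',\qquad Y^{(d)}=b\operatorname{sign}\{Vh_d(U)-b\varepsilon\}.$$
The causal restrictions of Section 3.1 hold by construction. Since $\int_0^1h_d=0$,
$$\mathbb E[Y^{(d)}\mid U]=\tfrac12h_d(U)=\mathbb E[h_d(W)\mid U].$$
So $h$ is a bridge and $\theta_0(d)=\mathbb E[h_d(W)]$. Conditioning on $V$ gives the observed density
$$f(y,w,z\mid d)=\tfrac12f_Z(z)\{1+\Psi_d(z,w)+y\gamma_d(z)/b^2\},\qquad y=\pm b .\tag{11}$$
It is bounded above and below because $|\gamma_d|\le b/4$. In the orthonormal bases, $E_d=1\oplus K(d)$. The coordinates of $\gamma_d$ on group $i$ are
$$K_iH_i=\zeta_i2^{-i}(\rho_iw_i)^c\,(0,\ G_ix_i).$$
If $s=\infty$, then (11) is affine in $d$.

**3. Completeness.** Let $f$ be integrable, with cosine coefficients $f_k$. Then
$$\mathbb E[f(U)\mid d,z]=f_0+2\sum_{j\ge1}e^z_j(z)\sum_{k\ge1}K_{jk}(d)(1+k)f_k .$$
If this vanishes, then $f_0=0$, and invertibility of each finite matrix $K_i$ gives $f_k=0$ for all $k$. The same argument applies to $f(W)$. Applying it to $K^\top$ and the coefficients of $f\cdot f_Z$ shows that $W$ is complete for $Z$. Invertibility of the $K_i$ also gives dense range.

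**4. The assumptions.** Let $Je_j^z=(1+j)^{-r}e_j^z$. By (9) and (10), group $i$ of $F=J^{-1}E$ has $\mathbb H^s(\mathcal L_2)$ norm at most $Ci^r2^{-i}$. Group $i$ of $\gamma$ has $\mathbb H^s$ norm at most $C2^{-i}$. This proves Assumption 1.

Block inversion gives $\|K_i^{-1}\|\le C(\rho_iw_i)^{-1}\|G_i^{-1}\|$. Hence $\|(K_i^\top K_i)^{-\beta/2}H_i\|\le C2^{-i}$, which proves Assumption 2.

**5. The dose response.** We have $\theta_0(d)=\mathbb E[(E_Dh_d)(Z)]$, with $D$ independent of $Z$. For $j\ge1$, the mean of $e_j^z(Z)$ is $2^{-i-2}(3i-1)^{-3}$ if $j=3i-2$, and zero otherwise. The top row of $K_i(D)$ has mean $\rho_i(1,0,\dots,0)$. The stated formula follows, with
$$\lambda_i=4^{-i-1}(3i-1)^{-3}\rho_i(\rho_iw_i)^\beta .\qquad\square$$

### C.2 Rough blocks

Fix an integer $k>c$.

**Lemma 5 (Unbounded outputs).** Let $c>1$. For a suitable $C_0$, the outputs of blocks are unbounded in $\mathbb H^t(\mathcal I)$ for each $t\in(t^*,k)$, and in $C^\alpha(\mathcal I)$ for each $\alpha\in(\beta,k)$.

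*Proof.* Let $\epsilon\to0$.

**1. Weak at all doses.** If $s<\infty$, take $\sigma=\epsilon^{s/c}$, $G=\sigma I_2$ and $x=(\sigma^\beta\cos(d/\epsilon),0)$. Then (9) holds and $\|y\|_{\mathbb H^t(\mathcal I)}\asymp\epsilon^{s\beta/c-t}$. This handles $t>s\beta/c$.

**2. Weak at $N$ doses.** Let $Q$ be a large constant, and let $N=1$ or $N=\lfloor(32kQ\epsilon)^{-1}\rfloor$. Put
$$d_l=\tfrac14+2kQ\epsilon l,\qquad\kappa=N^{-1/2-r},\qquad\sigma=\kappa\epsilon .$$
The unknown is $x=(y,z_1,\dots,z_N)$, with $z_l\in\mathbb C\cong\mathbb R^2$, so $n=2N+1$. Let $G$ be the real matrix of the following equations, in the order written:
$$\kappa\{\epsilon+\mathrm i(d-d_l)\}z_l=\sigma^c\quad(1\le l\le N),\qquad\sigma\Big(y-\sum_l\operatorname{Re}z_l\Big)=0 .$$
The matrix is affine in $d$ and the right side is constant. Define
$$\Lambda(d)=\sum_l\frac{\epsilon^2}{\epsilon^2+(d-d_l)^2},$$
which is bounded by an absolute constant. The solution satisfies $y=\sigma^\beta\Lambda$ and $\sum_l|z_l|^2=\sigma^{2\beta}\Lambda$. So $\|x\|\le C\sigma^\beta$.

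I check the three parts of (9).

- We have $n^r\|G\|_{\mathbb H^s}\le CN^r\kappa N^{1/2}=C$ and $\|Gx\|=\sigma^cN^{1/2}\le1$.
- All entries are at most one in modulus. Row $j<n$ has two entries, in columns at most $j+2$. The last row contributes at most $n^{-3}n^2$ to the weighted sum.
- For an arbitrary right side $(v_1,\dots,v_N,v_0)$, the solution has $|z_l|\le|v_l|/\sigma$. By Cauchy–Schwarz, $|y|\le(|v_0|+\Lambda^{1/2}\|v\|)/\sigma$. Hence $\|G^{-1}\|\le C/\sigma$.

If $|d-d_l|\le\epsilon$, then $\Lambda(d)\ge1/2$. For $1\le j\le k$, the point $d+jQ\epsilon$ is at least $(Q-1)\epsilon$ from every center, so $\Lambda(d+jQ\epsilon)\le C/Q^2$. All these points lie in $\mathcal I$ for small $\epsilon$. For large $Q$, therefore, $|\Delta^k_{Q\epsilon}\Lambda|\ge1/4$ on a set of measure $2N\epsilon$.

The standard bounds $\|\Delta_\tau^kf\|_{L^2}\le C\tau^t\|f\|_{\mathbb H^t}$ and $\|\Delta^k_\tau f\|_\infty\le C\tau^\alpha\|f\|_{C^\alpha}$ now give
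$$\|y\|_{\mathbb H^t(\mathcal I)}\gtrsim\sigma^\beta(N\epsilon)^{1/2}\epsilon^{-t},\qquad\|y\|_{C^\alpha(\mathcal I)}\gtrsim\sigma^\beta\epsilon^{-\alpha}.$$
For $N=1$ these are $\epsilon^{\beta+1/2-t}$ and $\epsilon^{\beta-\alpha}$. For $N\asymp1/\epsilon$, the first is of order $\epsilon^{(3/2+r)\beta-t}$. Together with Step 1, this covers every $t>t^*$. $\square$

### C.3 Main results

*Proof of Theorem 2.* **1. Scalar dose.** Consider the spaces in Lemma 5 with rational noninteger exponents. List them as $\mathcal B_1,\mathcal B_2,\dots$, with each appearing infinitely often. Since $\lambda_i$ depends only on earlier blocks, I can choose blocks successively so that $\lambda_i\|y_i\|_{\mathcal B_i}\ge i$.

For a listed space $\mathcal B$ and an integer $R$, consider
$$\Big\{\zeta\in\ell^\infty:\ \Big\|\sum_i\zeta_i\lambda_iy_i\Big\|_{\mathcal B}\le R\Big\}.$$
This set is closed, because the norm of $\mathcal B$ is lower semicontinuous under uniform convergence. It has empty interior, because $\sup_i\lambda_i\|y_i\|_{\mathcal B}=\infty$. By Baire's theorem, some $\zeta$ avoids all these sets. Apply Lemma 4 to that $\zeta$. The factor $d-\frac12$ is smooth and nonzero on $\mathcal I$, so $\theta_0$ belongs to none of the listed spaces. Nesting gives the remaining exponents.

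**2. General $p$.** Draw $(D,X)$ uniformly on the cube, and replace $d$ by $\bar a=p^{-1}\sum_ja_j$ in $\Psi_d$ and $h_d$. Regularity and both assumptions persist.

Suppose the bridge lies in $\mathcal H$ for a kernel of total order $t>t^*$. Pair it with the mean embedding of $W$ from the scalar model. Then $a\mapsto\theta_0(\bar a)$ lies in $\bigotimes_i\mathbb H^{t_i}$, where $\theta_0$ is the curve from Step 1. Multiply by a smooth product cutoff that is supported inside the cube and equals one on $[1/16,15/16]^p$. Call the result $\Phi$.

The Fourier transform of $\Phi$ is square integrable with weight $\prod_i(1+|\omega_{(i)}|^2)^{t_i}$. In a narrow cone around the diagonal, this weight is comparable to $(1+|\omega|^2)^t$. Outside the cone, the transform is square integrable with any polynomial weight, since $\Phi$ has bounded derivatives of all orders orthogonal to the diagonal. Hence $\Phi\in\mathbb H^t(\mathbb R^p)$.

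Its restriction to almost every line parallel to the diagonal is then in $\mathbb H^t$. A line near the diagonal gives $\theta_0\in\mathbb H^t(\mathcal I)$, a contradiction. The Gaussian case follows because a Gaussian RKHS embeds continuously in every Sobolev space. $\square$

*Proof of Theorem 3.* Here $\beta=0$. Let $y(d)=\sum_{l=0}^{n-2}p_ld^l$ be a polynomial with $\|y\|_\infty\le1$. The companion system
$$x_1-n\sum_lp_lx_{l+2}=0,\qquad x_2=1/n,\qquad x_{j+1}-dx_j=0\quad(2\le j<n)$$
is affine and invertible. Its solution has $x_1=y$ and $\|x\|\le2$. After multiplying the equations by a small constant, it is a block with $C_0=2$.

The weights of Lemma 4 are now fixed and decreasing. Choose $\zeta>0$ with $\|f/\zeta\|_\infty\le\lambda_1/2$. By the Weierstrass theorem, choose polynomials $y_i$ successively so that
$$\Big\|f/\zeta-\sum_{l\le i}\lambda_ly_l\Big\|_\infty\le\lambda_{i+1}/2 .$$
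Then $\|y_i\|_\infty\le(\lambda_i+\lambda_{i+1})/(2\lambda_i)\le1$, so each $y_i$ is the output of a block. Apply Lemma 4 with $\zeta_i=\zeta$. $\square$

## D Consistency proofs

*Proof of Theorem 4.* Comparing the objective at $\hat h$ and at zero gives $\|\hat h\|_{\mathcal H}\le b\,\xi^{-1/2}$, where $|Y|=b$. Since $k_{\mathcal W}$ is bounded, $\|\hat\theta\|_{\mathcal H_{\mathcal D}}\le Cm^{\kappa_0/2}$.

A function $f$ in the Gaussian RKHS with lengthscale $\ell$ has an entire extension with $|f(z)|\le\|f\|\exp\{(\operatorname{Im}z)^2/\ell^2\}$. Apply Cauchy's estimates on the circle of radius one about $1/2$. They show that $\hat\theta$ is within $Cm^{\kappa_0/2}2^{-q}$ of a polynomial of degree $q\ge1$, uniformly on $[0,1]$. Adding $1+dd'$ to the kernel only adds an affine term to that polynomial.

Choose a noninteger $\alpha'\in(c-1,\alpha)$. Bernstein's inverse theorem states that uniform polynomial approximation at rate $O(q^{-\alpha'})$ implies $C^{\alpha'}$ smoothness on interior intervals (DeVore and Lorentz, 1993, Chapters 7 and 8). Since $\theta_0\notin C^{\alpha'}(\mathcal I)$, its distance from polynomials of degree $q$ exceeds $q^{-\alpha'}$ for infinitely many $q$. For large such $q$, take $m=\lfloor2^{q/\kappa_0}\rfloor$. Then
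$$\|\hat\theta-\theta_0\|_\infty\ge q^{-\alpha'}-C2^{-q/2}\ge(\log m)^{-\alpha}.\qquad\square$$

*Proof of Proposition 1.* The $\mathcal H_{\mathcal W}$ component of $(S(\hat E_a)+\mathrm i\sigma)^{-1}\hat\gamma_a$ is $\hat E_a^*(\hat E_a\hat E_a^*+\sigma^2)^{-1}\hat\gamma_a$. The first claim is therefore a case of Lemma 1.

For the second, I use the ridge argument of Smale and Zhou (2007). Write $\phi$ for feature maps. Regress $\phi(W)$ and $Y$ on $\Phi=(1,D)\otimes\phi(Z)$ with penalty $\lambda=n^{-1/3}$. Let $T=\mathbb E[\Phi\otimes\Phi]$ and let $\hat T$ be its sample version. Since $f_Z\ge1/2$ and $r=3$, we have $I_2\otimes J^2\preceq CT$.

Both $E_d=JF_d$ and $\gamma_d=JF_dh_d$ are affine in $d$. Each regression is therefore correctly specified, with coefficient $\Theta=(I_2\otimes J)\Theta'$ for a Hilbert–Schmidt $\Theta'$. Its error is
$$\hat\Theta-\Theta=(\hat T+\lambda)^{-1}\Xi-\lambda(\hat T+\lambda)^{-1}\Theta,$$
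where $\Xi$ averages bounded, independent, mean zero terms. The first term is $O_p(n^{-1/2}/\lambda)$. With probability tending to one, $\|\hat T-T\|\le\lambda$ and hence $T\preceq\hat T+\lambda$. The second term is then at most $C\lambda^{1/2}$. So $\delta_n=n^{-1/6}$.

Finally, the empirical mean embedding of $W$ has error $O_p(n^{-1/2})$, and $\sup_d\|h_d\|\le C$. Averaging $\check h$ therefore preserves the rate $n^{-(c-1)/(6c)}$. $\square$
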